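# Tracking Stable Matchings under Adversarial Preference Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that matches two sides of a market has to learn preferences that keep changing. We study this task in the model of Kanade, Leonardos and Magniez. There are $n$ agents on each side, their preference lists undergo up to $\alpha$ unreported adjacent swaps per step, and the learner asks one pairwise comparison per step. Existing guarantees require the swaps to be uniformly random. We drop every distributional assumption and determine the minimax time-averaged number of blocking pairs, up to universal constants and for every $\alpha\ge1$. Against an adaptive adversary it is $\Theta(\alpha n\log(en/\alpha))$ for $\alpha\le n$. Against an oblivious adversary it is $\Theta(n\sqrt{\alpha\log(en^2/\alpha)})$ for $\alpha\le n^2$. Beyond these ranges it is $\Theta(n^2)$. Both rates are attained by a polynomial-time algorithm, Probe-and-Repair (`PR`), which also tolerates noisy answers at the price of at most one logarithmic factor.

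## 1 Introduction

Labor platforms and admission systems aim for matchings that no two participants would jointly abandon. Such stable matchings always exist and are easy to compute from the preference lists (Gale and Shapley, 1962). Often the lists are not given, and a growing literature asks how to learn a stable matching from limited feedback (Bei et al., 2013; Emamjomeh-Zadeh et al., 2020; Liu et al., 2020). These works keep the preferences fixed.

Kanade et al. (2016) let the lists evolve while the learner queries them. For a constant number of *uniformly random* adjacent swaps per step, they maintain $O(n\log n)$ blocking pairs from arbitrary initial lists, and $O(\log^2 n)$ from random initial lists. Their analysis rests on the fact that a random swap rarely touches an agent's partner. Real changes of opinion may be concentrated exactly there, and may be a reaction to what the platform does. Learning theory has long treated such drift by bounding its speed and leaving its direction arbitrary (Helmbold and Long, 1994). For stable matching we know of no nontrivial upper or lower bound of this kind. This paper gives matching ones.

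**Model Overview:** There are $n$ men and $n$ women with arbitrary initial lists. In each step an adversary exchanges at most $\alpha$ adjacent pairs in lists of its choice. The learner announces a perfect matching and asks one agent to compare two candidates. It is charged the number of blocking pairs, which it does not observe.

**Why is worst-case drift hard?** Even checking the lists takes about $2n^2$ comparisons. With that many swaps, an adversary can move every partner in a given matching to the bottom of the list, so that all other pairs block. Sorting and then matching therefore gives no guarantee. Watching only the candidates next to each partner also fails, because a distant candidate can climb past the partner unnoticed. Finally, correcting one list may change the stable matching everywhere, and move it to parts of the lists that have not been inspected for a long time.

### 1.1 Our Contributions

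#### 1.1.1 Algorithms

`PR` keeps an estimate of every list and announces a matching that is stable for the estimates. It compares an agent's partner with the candidate $d$ places further down, where $d$ has probability proportional to $1/d$. A surprising answer triggers a local repair. Against an oblivious adversary, we run the same algorithm on a random subgraph of the market. The resulting numbers of blocking pairs per step are as follows.

| Adversary | Range | Minimax rate | Constant $\alpha$ |
|---|---|---|---|
| Adaptive | $1\le\alpha\le n$ | $\Theta(\alpha n\log(en/\alpha))$ | $\Theta(n\log n)$ |
| Oblivious | $1\le\alpha\le n^2$ | $\Theta(n\sqrt{\alpha\log(en^2/\alpha)})$ | $\Theta(n\sqrt{\log n})$ |

#### 1.1.2 Technical novelty

Two ingredients make the upper bounds tight. The first is a repair step. Given one misordered pair at distance $d$, it removes $\Omega(d)$ inversions using $O(1)$ comparisons, both in expectation. An adversary can cancel this gain only by spending a proportional number of swaps.

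The second is a generalization bound for near-stable matchings of a random subgraph. A union bound over all matchings has complexity term $n\log n$. We reduce it to $O(n)$ by combining a sampling argument with the simply exponential bound on the number of stable matchings due to Karlin et al. (2018).

#### 1.1.3 Lower bounds

One construction gives both lower bounds, including their logarithmic factors. It promotes hidden candidates from geometrically spaced depths, calibrated so that no depth is more profitable to search than another.

Our guarantees are averages over time, whereas those of Kanade et al. for random swaps hold at each step. The optimal rates are reached at horizons $T\ge n^3/\alpha$, and their tuning uses $\alpha$. Theorem 1 also gives a version that needs no knowledge of the drift.

## 2 Related work

**Evolving data.** Anagnostopoulos et al. (2011) introduced sorting under random adjacent swaps. Optimal bounds for constant swap rates are due to Besa et al. (2018) and Giakkoupis et al. (2024). Acharya and Mount (2022) track labels that move on a tree, and allow adversarial moves. The closest work to ours is Kanade et al. (2016), whose queries and objective we adopt. Bredereck et al. (2020) adapt stable matchings to changes that are reported to the algorithm, which is a computational question.

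**Learning matchings and rankings.** Bei et al. (2013) and Emamjomeh-Zadeh et al. (2020) learn a fixed market by proposing matchings and being shown a blocking pair. We share their plan of proposing a matching that is stable for a hypothesis and charging each failure to a potential, as in mistake-bound learning (Littlestone, 1988). Our learner has to find its own counterexamples. Sampling pairs with probability inversely proportional to their distance in the current ranking was used for active ranking by Ailon et al. (2014). The counting step in our generalization bound follows the method of Clarkson and Shor (1989).

**Notation:** Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants that may change between lines. An *inversion* between two orderings is a pair that they order differently.

## 3 Problem Setup

A profile $\sigma$ gives each of the $n$ men and $n$ women a strict list $\sigma_v$ of the other side, best first. A man and a woman *block* a matching $M$ if each prefers the other to their own partner. Being unmatched is worse than having any partner. We write $M(v)$ for the partner of $v$, and $B(M,\sigma)$ for the number of blocking pairs.

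Fix an integer $\alpha\ge1$. The adversary chooses $\sigma^0$, and each step $t=1,\dots,T$ runs as follows.

1. The adversary obtains $\sigma^t$ from $\sigma^{t-1}$ by at most $\alpha$ swaps. A swap exchanges two adjacent entries of one list.
2. The learner announces a perfect matching $M_t$.
3. The learner picks $(v,a,b)$ and is told whether $a$ precedes $b$ in $\sigma^t_v$.

An *adaptive* adversary knows everything that happened before step $t$, including the learner's past coins. An *oblivious* adversary fixes $\sigma^0,\dots,\sigma^T$ in advance. The cumulative instability is
$$R_T=\sum_{t=1}^T\mathbb E\,B(M_t,\sigma^t).$$
We write $P\le\alpha T$ for the expected total number of swaps. The minimax rate is the infimum over learners of the supremum over adversaries of $R_T/T$.

We also use submarkets. For a bipartite graph $H$ on the agents and a matching $M\subseteq H$, let $B_H(M,\sigma)$ count the blocking pairs that are edges of $H$. We call $M$ *stable in $H$* if this number is zero. Deferred acceptance finds such a matching, possibly partial, from the lists restricted to $H$.

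## 4 Warm-up: `PR` against an adaptive adversary

We state the algorithm for a general graph $H$. In this section $H$ is complete. Let $n_v$ be the degree of $v$. For an integer $h\ge0$, put
$$W=\sum_v\ \sum_{h<d\le n_v}\frac1d .$$
If $W=0$, the algorithm simply keeps its first matching.

> **Algorithm 1: `PR`$(H,h)$**
>
> Set $k=96^2$. For each agent $v$, let $\pi_v$ be any ordering of its neighbors in $H$. Repeat the following *phase*.
>
> 1. **Match.** Compute a matching $M$ that is stable in $H$ for the lists $\pi$. Announce a perfect matching containing $M$ throughout the phase.
> 2. **Probe.** Draw $(v,d)$ with $h<d\le n_v$, with probability $1/(dW)$. Let $a=M(v)$, and let $b$ be the entry $d$ places after $a$ in $\pi_v$. If $a$ or $b$ does not exist, idle for one step and end the phase. Otherwise query $(v,a,b)$, and end the phase if $a$ precedes $b$.
> 3. **Repair.** Let $J$ be the block of $m=d+1$ entries of $\pi_v$ from $a$ to $b$, with places numbered $0,\dots,m-1$.
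>    - Let $X$ be $\{a\}$, $\{b\}$ or $J$ with probabilities $\frac16$, $\frac16$ and $\frac4{3m}$. Otherwise let $X=\emptyset$.
>    - For each $x\in X$, spend $k$ steps. In each, draw a fresh uniform $y\in J$ and ask whether $v$ prefers $y$ to $x$ (the answer is no if $y=x$). Let $\hat\rho(x)$ be $m/k$ times the number of positive answers.
>    - If $X=\{x\}$, reinsert $x$ at the place of $J$ nearest to $\hat\rho(x)$. If $X=J$, sort $J$ by $\hat\rho$.

**Probing.** Every blocking pair is witnessed by an inversion that involves some agent's partner. A witness at distance $d$ is probed with probability $1/(dW)$, and repairing it removes $\Omega(d)$ inversions. The two factors of $d$ cancel, so each probed witness contributes $\Omega(1/W)$ to the expected progress.

**Repairing.** Moving one entry is not always enough. Suppose that $J$ reads $u_1,l_1,u_2,l_2,\dots,u_r,l_r$, while the true order is $l_1,\dots,l_r,u_1,\dots,u_r$. The endpoints are inverted, yet no single reinsertion gains more than one inversion. Such a block has $\Omega(m^2)$ inversions, so a coarse sort with probability $\Theta(1/m)$ supplies the missing progress. The algorithm does not need to know which case it faces.

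### 4.1 Instability Guarantee

**Theorem 1 (Adaptive drift).** *Let $H$ be complete and $1\le\alpha\le n$. Against every adaptive adversary, `PR`$(H,\alpha-1)$ satisfies*
$$R_T\le C\,\alpha n\log(en/\alpha)\,\big(T+n^3/\alpha\big).$$
*Moreover, `PR`$(H,0)$ satisfies $R_T\le Cn\log(en)\,(P+n^3)$, however the swaps are distributed over time.*

**Discussion:** ***Cost of one swap.*** By the second bound, each swap costs $O(n\log n)$ blocking pairs, summed over all time. This version uses neither $\alpha$ nor $T$. It attains the optimal rate whenever $\alpha\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

***The estimates may be poor.*** Errors far from the current partners can persist indefinitely. They are charged only when the matching moves and turns them into witnesses.

## 5 `PR` against an oblivious adversary

We keep each man–woman pair in $H$ independently with probability $p$, and run `PR`$(H,0)$. A swap changes the restricted lists only if both of its entries were kept. For an oblivious adversary this has probability $p^2$. The next lemma bounds the price of ignoring the other pairs.

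**Lemma 1 (Generalization).** *For every fixed profile $\sigma$ and every $p\in(0,1]$,*
$$\mathbb E\max_{M\subseteq H}\Big[\frac p4B(M,\sigma)-B_H(M,\sigma)\Big]\le Cn,$$
*where the maximum is over all matchings in $H$, partial ones included.*

### 5.1 Instability Guarantee

**Theorem 2 (Oblivious drift).** *Against every oblivious adversary, the sampled algorithm satisfies*
$$R_T\le Cn\Big[\frac Tp+p\log(3+np)\,(P+n^3)\Big].$$
*In particular, let $1\le\alpha\le n^2$ and $\Lambda=\log(en^2/\alpha)$. Then $p=(\alpha\Lambda)^{-1/2}$ gives*
$$R_T\le Cn\sqrt{\alpha\Lambda}\,\big(T+n^3/\alpha\big).$$

**Discussion:** ***The two terms.*** The first term is the sampling error, and the second is the cost of tracking the sample. Sampling slows the drift by the factor $p^2$, while each sampled blocking pair stands for $1/p$ true ones. Balancing the two terms produces the square root.

***Role of Lemma 1.*** With $n\log n$ on its right-hand side, the rate for constant $\alpha$ would be $n\log n$, and sampling would gain nothing.

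## 6 `PR` with noisy comparisons

Suppose that each answer is flipped independently with a known probability $\eta<1/2$. The repair uses answers only through averages, so it suffices to debias them. The probe needs more care. If we repeated the query $(v,a,b)$, an adaptive adversary might hide the inversion with a single swap. We instead estimate the ranks of $a$ and $b$ within the block, using fresh random comparisons.

**Theorem 3 (Noise).** *Let $n\ge3$ and fix $\eta<1/2$. A variant of `PR` satisfies*
$$R_T\le C_\eta\,\alpha n\log(en/\alpha)\log n\,\big(T+n^3/\alpha\big)$$
*against adaptive adversaries with $\alpha\le n$. Its sampled version satisfies*
$$R_T\le C_\eta\, n\sqrt{\alpha\Lambda\log n}\,\big(T+n^3/\alpha\big)$$
*against oblivious adversaries with $\alpha\le n^2$. Here $C_\eta$ depends only on $\eta$.*

## 7 Lower bounds

**Theorem 4.** *There are universal constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $T\ge1$ and every learner:*

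1. *if $1\le\alpha\le n$, some adaptive adversary forces $R_T\ge c\,T\alpha n\log(en/\alpha)$;*
2. *if $1\le\alpha\le n^2$, some oblivious adversary forces $R_T\ge c\,Tn\sqrt{\alpha\log(en^2/\alpha)}$.*

*This holds with exact answers, and even when all women share one fixed list that the learner knows.*

**Discussion:** Theorems 1, 2 and 4 prove the table of Section 1.1 for all $n\ge n_0$ and $T\ge n^3/\alpha$. The minimax rate is nondecreasing in $\alpha$ and at most $n^2$, so it is $\Theta(n^2)$ beyond the stated ranges. Thus a vanishing fraction of blocking pairs is achievable exactly when $\alpha=o(n)$ under adaptive drift, and exactly when $\alpha=o(n^2)$ under oblivious drift.

## 8 Conclusion and open problems

We determined the optimal time-averaged instability of a matching market whose preferences drift at bounded speed in arbitrary directions. Three questions remain: (a) whether the same rates can hold at every individual step after a burn-in; (b) whether the extra logarithmic factors in Theorem 3 can be removed; and (c) what the optimal rates are for horizons shorter than $n^3/\alpha$.

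---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Technical preliminaries

**Fact 1** (Diaconis and Graham, 1977). *Let $r,r'$ be bijections from a set $J$ to $\{0,\dots,|J|-1\}$. The number of inversions between the two orderings is at most $\sum_{x\in J}|r(x)-r'(x)|$.*

Fix $H$. An *$H$-swap* exchanges two $H$-neighbors of $v$ in the list of $v$. It is an adjacent swap of the restricted list, and all other swaps leave the restricted lists unchanged. Let $P_H$ be the expected number of $H$-swaps, and put $\Phi_H=\sum_v\binom{n_v}2$. We prove the following general bound.

**Proposition 1.** *Let $M'_t\subseteq H$ be the matching held by `PR`$(H,h)$ in step $t$. Against every adaptive adversary,*
$$\sum_{t=1}^T\mathbb E\,B_H(M'_t,\sigma^t)\le2nhT+C(W+n)(\Phi_H+P_H).$$

If $W=0$, all degrees are at most $h$ and the bound is trivial. Assume $W>0$. For the analysis, we stop the adversary after step $T$ and let the last phase finish.

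Consider a phase whose first step is $t$. We use the following notation.

- $\mathcal F$ is the history through the swaps of step $t$, and $\sigma=\sigma^t$.
- $D$ is the number of $H$-swaps after step $t$, up to and including the first step of the next phase.
- $\Phi$ is the total number of inversions between the lists $\pi_v$ and the restricted lists $\sigma_v$ at the start of the phase.
- $g$ is the decrease in this number caused by the repair, measured against the fixed profile $\sigma$. It may be negative, and it is zero if there is no repair.

The potential $\Phi'$ at the start of the next phase satisfies
$$\Phi'\le\Phi-g+D.\tag{1}$$

### A.2 Progress of one repair

For $x\in J$, let $\rho(x)$ be the number of entries of $J$ that precede $x$ in $\sigma_v$. Define
$$\delta=\rho(a)+\big(m-1-\rho(b)\big)\ge0 .$$
If $b$ precedes $a$ in $\sigma_v$, then $\delta\ge m$.

**Lemma 2.** *Conditionally on the history just before $X$ is drawn,*
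$$\mathbb E\,g\ge\frac16\Big(\delta-\frac{5m}8\Big)-4\,\mathbb E\,D .$$

*Proof.* Put $\xi=\sum_{x\in X}|\hat\rho(x)-\rho(x)|$. We first bound this estimation error.

Let $\rho_j(x)$ be the true rank of $x$ within $J$ at its $j$-th query. The entry $y$ is drawn after the swaps of that step, so the answer has conditional mean $\rho_j(x)/m$. Hence $\hat\rho(x)-\frac1k\sum_j\rho_j(x)$ is a sum of martingale differences, with variance at most $m^2/(4k)$.

Also, $|\rho_j(x)-\rho(x)|$ is at most the number of the $D$ swaps that move $x$ in the list of $v$. These numbers sum over $x$ to at most $2D$. Since $\mathbb E|X|=5/3$,
$$\mathbb E\,\xi\le\frac m{\sqrt k}+2\,\mathbb E\,D.\tag{2}$$

Let $I$ be the number of inversions inside $J$ before the repair. The block is contiguous, so no pair with an entry outside $J$ changes order.

*Case $X=\{a\}$.* Suppose first that $a$ moves from place $0$ to place $\rho(a)$. It passes $\rho(a)$ entries. Let $q$ of them follow $a$ in $\sigma_v$. Then exactly $q$ entries that precede $a$ in $\sigma_v$ lie beyond place $\rho(a)$. Each entry of the first kind is inverted with each entry of the second kind, so $q^2\le I$. The gain is therefore $\rho(a)-2q\ge\rho(a)-2\sqrt I$.

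The place actually chosen is at least as close to $\hat\rho(a)$ as $\rho(a)$ is, so it is within $2\xi$ of $\rho(a)$. Moving by one place changes the gain by one. Thus
$$g\ge\rho(a)-2\sqrt I-2\xi.$$

*Case $X=\{b\}$.* By symmetry, $g\ge m-1-\rho(b)-2\sqrt I-2\xi$.

*Case $X=J$.* Let $r(x)$ be the new place of $x$. The sorted assignment minimizes $\sum_x|r(x)-\hat\rho(x)|$ over all bijections, so this sum is at most $\xi$. Then $\sum_x|r(x)-\rho(x)|\le2\xi$, and Fact 1 gives $g\ge I-2\xi$.

Averaging over the cases,
$$\mathbb E\,g\ge\frac16\Big(\delta-4\sqrt I+\frac{8I}m\Big)-2\,\mathbb E\,\xi .$$
Now $8I/m-4\sqrt I=\frac8m(\sqrt I-m/4)^2-m/2\ge-m/2$. Substituting (2) with $\sqrt k=96$ proves the lemma. ∎

### A.3 Instability in one phase

Let $Q$ be the number of pairs $(v,d)$ with $d>h$ such that the entry $d$ places after $M(v)$ in $\pi_v$ exists and precedes $M(v)$ in $\sigma_v$. This number is determined by $\mathcal F$.

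An edge of $H$ that blocks $M$ under $\sigma$ does not block it under $\pi$. It therefore has a matched endpoint $v$ for which the other endpoint follows $M(v)$ in $\pi_v$ but precedes it in $\sigma_v$. At most $2nh$ edges arise in this way at distances $d\le h$. Hence $B_H(M,\sigma)\le2nh+Q$.

Each $H$-swap changes $B_H(M,\cdot)$ by at most one. So in every step $s$ of the phase,
$$B_H(M,\sigma^s)\le2nh+Q+D.\tag{3}$$

Each pair counted by $Q$ is drawn with probability $1/(dW)$, and it triggers a repair with $\delta\ge m>d$. No other pair triggers a repair. By Lemma 2,
$$\mathbb E[g\mid\mathcal F]\ge\frac Q{16W}-4\,\mathbb E[D\mid\mathcal F].\tag{4}$$

The length $\ell$ of the phase satisfies $\ell\le1+kn$ and $\mathbb E[\ell\mid\mathcal F]\le1+2k$. Consequently,
$$\mathbb E[\ell(Q+D)\mid\mathcal F]\le(1+2k)Q+(1+kn)\,\mathbb E[D\mid\mathcal F].\tag{5}$$

### A.4 Total instability up to time $T$

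We sum over the phases that start by step $T$. There are at most $T$ of them, and whether a phase is included is determined by its own $\mathcal F$.

The potential lies in $[0,\Phi_H]$, so (1) gives $\sum g\le\Phi_H+\sum D$. Also $\mathbb E\sum D\le P_H$. Summing (4) now yields
$$\mathbb E\sum Q\le16W(\Phi_H+5P_H).$$
By (3) and (5), the left-hand side of Proposition 1 is at most
$$2nhT+16(1+2k)W(\Phi_H+5P_H)+(1+kn)P_H.$$
This proves the proposition.

For complete $H$ we have $B_H=B$, $\Phi_H\le n^3$ and $P_H=P\le\alpha T$. If $h=\alpha-1$, then $W\le2n\log(en/\alpha)$. If $h=0$, then $W\le2n\log(en)$. The proposition never used a per-step limit on the swaps, so both parts of Theorem 1 follow. ∎

## B Proof of Theorem 2

### B.1 Counting stable matchings of a subgraph

**Fact 2** (Karlin et al., 2018). *There is a universal constant $\kappa\ge1$ such that every market with $n$ men, $n$ women and complete strict lists has at most $\kappa^n$ stable matchings.*

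The same bound holds for the matchings that are stable in a subgraph $G$. To see this, move the non-neighbors of each agent to the end of its list. Extend a matching $M$ that is stable in $G$ by a stable matching of its unmatched agents under the new lists.

An edge of $G$ that blocks the extension would also block $M$. A non-edge could block only if both endpoints were unmatched in $M$, and the choice of the extension excludes this. So the extension is stable in the new complete market. Intersecting it with $G$ recovers $M$, because no edge of $G$ joins two agents unmatched in $M$. The extension map is therefore injective.

### B.2 Proof of Lemma 1

We omit $\sigma$ from the notation. Suppose that pairs are kept independently with probability $q$. A fixed matching $M$ is stable in the resulting graph exactly when its edges are kept and its blocking pairs are not. Taking the expectation of the number of stable matchings gives
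$$\sum_Mq^{|M|}(1-q)^{B(M)}\le\kappa^n,\tag{6}$$
where the sum is over all matchings of the complete market, partial ones included.

Now let $H$ have density $p$, and set $q=p/8$. For fixed $M$, the number $B_H(M)$ of its blocking pairs in $H$ is $\mathrm{Bin}(B(M),p)$, and it is independent of the event $M\subseteq H$. Moreover,
$$(1-p/2)e^{p/4}\le e^{-p/4}\le1-q.$$
Using $e^{-B_H}\le2^{-B_H}$ and then (6),
$$\mathbb E\sum_{M\subseteq H}e^{pB(M)/4-B_H(M)}\le\sum_Mp^{|M|}\big((1-p/2)e^{p/4}\big)^{B(M)}\le(8\kappa)^n .$$
By Jensen's inequality, the expected maximum of the exponents is at most $n\log(8\kappa)$. ∎

### B.3 Instability expression

The profile $\sigma^t$ does not depend on $H$, and extending a partial matching creates no blocking pair. Lemma 1 therefore gives
$$\mathbb E\,B(M_t,\sigma^t)\le\frac4p\Big(Cn+\mathbb E\,B_H(M'_t,\sigma^t)\Big).$$
Applying Proposition 1 conditionally on $H$,
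$$R_T\le\frac Cp\Big(nT+\mathbb E\big[(W+n)(\Phi_H+P_H)\big]\Big).\tag{7}$$

The swap sequence is fixed, so $\Phi_H+P_H$ is a sum of at most $n^3+P$ indicators. Each indicates that two specified edges lie in $H$, which has probability $p^2$.

Conditionally on such an event, $\mathbb E|H|\le pn^2+2$. By concavity of the logarithm,
$$W\le\sum_v\big(1+\log(1+n_v)\big)\le2n\big(1+\log(1+|H|/n)\big).$$
So the conditional expectation of $W+n$ is at most $Cn\log(3+np)$. It follows that
$$\mathbb E\big[(W+n)(\Phi_H+P_H)\big]\le Cnp^2\log(3+np)\,(n^3+P).\tag{8}$$

Equations (7) and (8) give the first bound of the theorem. For $p=(\alpha\Lambda)^{-1/2}\le1$, we have $\log(3+np)\le\log(4n/\sqrt\alpha)\le2\Lambda$. Together with $P\le\alpha T$, this gives the second. ∎

## C Proof of Theorem 3

Put $\gamma=1-2\eta$. We make two changes to Algorithm 1.

**Modified repair.** Replace each noisy answer $z\in\{0,1\}$ by $(z-\eta)/\gamma$, and keep the value $0$ when $y=x$. The result is unbiased and lies in an interval of length $1/\gamma$. With $k=\lceil96^2/\gamma^2\rceil$, inequality (2) becomes $\mathbb E\,\xi\le m/96+2\,\mathbb E\,D$. Hence Lemma 2 still holds.

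**Modified probe.** In place of the query $(v,a,b)$, estimate $\rho(a)$ and $\rho(b)$ by the same method, using $k'=\lceil1024\gamma^{-2}\log n\rceil$ comparisons each. Let $\hat\delta$ be the resulting estimate of $\delta$. Run the repair, with new samples, if and only if $\hat\delta\ge3m/4$.

The error $\hat\delta-\delta$ is a martingale sum plus a drift term of absolute value at most $2D$. Let $\mathcal E$ be the event that the martingale sum exceeds $m/16$ in absolute value. The Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal E\mid\mathcal F,v,d)\le2e^{-\gamma^2k'/256}\le n^{-3}.$$

Suppose that $\mathcal E$ fails and $D\le m/32$. Then $|\hat\delta-\delta|\le m/8$. In this case every pair counted by $Q$ triggers a repair, and every triggered repair has $\delta\ge5m/8$. In all other cases we use only $\delta\ge0$. This gives
$$\mathbf 1\{\text{repair}\}\,\frac{\delta-5m/8}6\ \ge\ \frac m{16}\,\mathbf 1\{(v,d)\text{ is counted by }Q\}-\frac m6\Big(\mathbf 1_{\mathcal E}+\frac{32D}m\Big).$$
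By Lemma 2, inequality (4) is replaced by
$$\mathbb E[g\mid\mathcal F]\ge\frac Q{16W}-10\,\mathbb E[D\mid\mathcal F]-n^{-2}.$$

A phase now has conditional expected length at most $C_\eta\log n$, and length at most $C_\eta n$. Since $W\le2n\log(en)$, the summation of Section A.4 gives
$$\sum_{t=1}^T\mathbb E\,B_H(M'_t,\sigma^t)\le2nhT+C_\eta\big[(W+n)(\Phi_H+P_H)\log n+T\big].$$
Taking $H$ complete and $h=\alpha-1$ proves the adaptive bound. Taking $h=0$ and $p=(\alpha\Lambda\log n)^{-1/2}$, and applying Lemma 1 and (8), proves the oblivious bound. ∎

## D Proof of Theorem 4

### D.1 Parameters

Let $\beta=\alpha$ in the adaptive case and $\beta=\sqrt\alpha$ in the oblivious case. We may assume that $n/\beta$ exceeds a large constant. For the remaining values of $\alpha$, the adversary for the largest admissible value already forces $\Omega(n^2T)$, which suffices.

Put $L=\lfloor\frac12\log_2(n/\beta)\rfloor$, and choose the following integer powers of two.

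- $N$ is the largest one not exceeding $n/4$.
- $\mu$ is the largest one not exceeding $\alpha/144$ in the adaptive case, or $\sqrt{\alpha/(2000L)}$ in the oblivious case. It may be smaller than $1$.
- $d_{\min}$ is the smallest one that is at least $16Z$, where $Z=L\max(1,\mu)$.

The *levels* are the $L$ numbers $d_{\min},2d_{\min},\dots,d_{\max}=2^{L-1}d_{\min}$. Since $\max(1,\mu)\le\beta$,
$$2d_{\max}\le32L\beta\sqrt{n/\beta}\le n/2\le4N.$$
As $n\to\infty$, the product $\alpha L$ tends to infinity uniformly over the admissible $\alpha$. We may therefore assume $L\mu\ge1$ and $N\mu\ge1$.

We will prove
$$R_T\ge TNL\mu/4.\tag{9}$$
By the choice of $L$ and $\mu$, this gives both parts of the theorem.

### D.2 The market

Call the men $0,\dots,N-1$ *active*. All women have the same fixed list, with the active men first. The lists of the other men are fixed and known.

An active man sorts the women by increasing *key*. Identify $4N$ of the women with $\mathbb Z_{4N}$. For $0\le j<4N$, man $i$ gives woman $4i+j$ the *home key* $j$. The remaining women have home keys $4N,\dots,n-1$.

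An *entry of level $d$* is a pair $(i,w)$ whose home key lies in $[d,2d)$. Each active man belongs to $d$ such entries, and each woman to at most $d/4$.

Order the entries of level $d$ by man and then by home key. Cut them into $N\mu$ consecutive *cells* of $d/\mu$ entries each. There are $NL\mu$ cells in total. Each active man meets $Z$ cells, and we assign them distinct *reserved keys* in $\{-1,\dots,-Z\}$ in his list.

Each cell has one *token*, an independent and uniformly random entry of the cell. Initially every token has its reserved key. Entries that are not tokens always have their home keys.

**Refreshing a cell.** The adversary has $\alpha$ *ticks* per step and refreshes one cell at a time. A refresh at level $d$ lasts $6d$ ticks and may extend over several steps.

1. During the first $3d$ ticks, the token's key rises by one per tick until it reaches its home key.
2. A new token is then drawn uniformly and independently from the cell. This starts a new *generation* of the cell.
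3. During the last $3d$ ticks, the new token's key falls by one per tick until it reaches its reserved key.

There is enough time, because $2d+Z\le3d$. A moving token is listed after any other entry with the same key. All other keys in its list are distinct, so each tick causes at most one adjacent swap. The adversary therefore respects the limit $\alpha$.

### D.3 What the learner knows

We strengthen the feedback. A query $(v,a,b)$ *inspects* $(v,a)$ and then $(v,b)$. Inspecting an entry of a cell reveals whether it is the current token. If it is, we call the inspection a *hit*.

In both schedules below, the timing of the refreshes is determined by the earlier inspections and their outcomes. The timing and the two revealed bits determine the answer to the original query. A lower bound for the stronger learner therefore suffices.

Imagine that the tokens of all generations are drawn in advance. For fixed coins of the learner, the token values consistent with a given record of inspections form a product set. So, given the learner's history, the current tokens are independent. Each token that has not been hit is uniform on the entries of its cell that have not been inspected in its generation.

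A generation is *spoiled* once its token is hit or a quarter of the cell has been inspected. In an unspoiled generation of level $d$, each entry is the token with conditional probability at most $4\mu/(3d)$.

A cell is *fresh* if its current generation is unspoiled and it is not being refreshed. Let $Y_t$ be the number of cells that are not fresh when $M_t$ is announced. Let $\mathcal H_t$ be the learner's history at that moment. It determines both $M_t$ and $Y_t$.

**Lemma 3.** $\mathbb E[B(M_t,\sigma^t)\mid\mathcal H_t]\ge L\mu\,(N/2-3Y_t)$.

*Proof.* The token $(i,w)$ of a fresh cell has a negative key. It is a blocking pair unless one of the following holds:

1. $w$ is matched to an active man;
2. $(i,M_t(i))$ is the token of another cell.

Exactly $N$ women are matched to active men, and they belong to at most $Nd/4$ entries of level $d$. The first condition therefore excludes at most $NL\mu/3$ tokens in expectation.

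For the second condition, each cell that is not fresh has only one token. So the expected number of men $i$ for whom $(i,M_t(i))$ is a token is at most
$$N\cdot\frac{4\mu}{3d_{\min}}+Y_t\le\frac N{12}+Y_t.$$
Condition on this event for a given $i$. By independence, the other fresh cells place at most $4L\mu/3$ tokens in his list in expectation.

The expected number of blocking pairs is thus at least
$$NL\mu-Y_t-\frac{NL\mu}3-\frac{4L\mu}3\Big(\frac N{12}+Y_t\Big).$$
The claim follows from $L\mu\ge1$. ∎

**Lemma 4.** *Let $S_d$ be the number of generations of level $d$ spoiled by step $T$. Then $\sum_d d\,\mathbb E\,S_d\le12\mu T$.*

*Proof.* Let $U_d$ be the number of inspections at level $d$. At most $4\mu U_d/d$ generations have a quarter of their entries inspected. An inspection of an unspoiled generation hits with conditional probability at most $4\mu/(3d)$. Hence $\mathbb E\,S_d\le6\mu\,\mathbb E\,U_d/d$. Finally, $\sum_dU_d\le2T$. ∎

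### D.4 The adaptive schedule

Whenever a generation becomes spoiled, the adversary adds its cell to a queue. It serves the queue in order, and idles only when no work remains. By Lemma 4, the expected number of ticks requested is at most $72\mu T\le\alpha T/2$.

If $Y_t>0$, then work remains after the swaps of step $t$, so all $\alpha$ ticks of that step were used. The expected number of such steps is therefore at most $T/2$. In every other step, Lemma 3 gives at least $NL\mu/2$ blocking pairs in conditional expectation. This proves (9).

### D.5 The oblivious schedule

Divide the ticks into rounds of $L$ frames, with one frame of $6d_{\max}$ ticks for each level. In the frame of level $d$, refresh the next $d_{\max}/d$ cells of that level in cyclic order.

The number $N\mu d/d_{\max}$ is a power of two, and it is at least $\mu d_{\min}/2\ge1$. Each cell of level $d$ is refreshed once in that many rounds. So each of its generations lasts at most $6NL\mu d$ ticks.

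A generation can be spoiled only after the first announcement at which it is current. It is therefore current and spoiled at no more than $6NL\mu d/\alpha$ announcements. At most one cell is being refreshed at any time. By Lemma 4,
$$\sum_{t=1}^T\mathbb E\,Y_t\le T+\frac{6NL\mu}\alpha\cdot12\mu T\le T\Big(1+\frac{72N}{2000}\Big)\le\frac{TN}{12}$$
for large $n$. Lemma 3 now gives (9).

Under this schedule, the random sequence of profiles is independent of the learner. Hence some fixed sequence also satisfies (9), which completes the proof. ∎
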